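\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\SC}{n^{\star}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\JS}{\operatorname{JS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\numberwithin{equation}{section}

\title{Sample Complexity of Quantum Hypothesis Testing with Short Messages:\\ The Worst-Case Cost with and without Local Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
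\maketitle

\begin{abstract}
Each of several parties holds one copy of a quantum state, either $\rho$ or $\sigma$, and sends a $k$-dimensional system to a referee through an $\epsilon$-locally differentially private channel, where $\epsilon=\infty$ is allowed. We determine, up to universal constants, the largest factor by which the limit on $k$ can increase the sample complexity. For error probabilities $\beta\le\alpha\le1/8$ and pairs that need at most $N$ samples with unlimited messages, $N\ge\log^2(1/\beta)$, this factor is
\[
1+L/k+\big(\log^*\min\{L,J\}-\log^*(k/L)\big)_+,\qquad L=1+\min\{\epsilon,\log N\},\quad J=\frac{\log(\alpha\beta)}{\log\alpha}.
\]
Thus $(1+o(1))\log_2L$ qubits per copy are enough to stay within a constant of the optimum, whatever the dimension of the states. Classical messages of any length can lose a factor of order $\min\{L,J\}$. The main tool is a dimension-free reverse data processing inequality for Petz R\'enyi divergences of order in $[1/2,1)$. We also show that nearly lossless compression is impossible in general: for some pairs of states with bounded likelihood ratio, saving more than a constant number of qubits destroys a fixed fraction of the relative entropy.
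\end{abstract}

\section{Introduction}

In binary state discrimination one receives copies of a state that is known to be $\rho$ or $\sigma$ and has to decide which. Fix error probabilities $0<\beta\le\alpha\le1/8$. The sample complexity $\SC(\rho,\sigma)$ is the least $n$ for which some test $0\le P\le I$ satisfies
\begin{align}
\tr\rho^{\otimes n}(I-P)\le\alpha,\qquad \tr\sigma^{\otimes n}P\le\beta .
\end{align}
Suppose that the copies belong to different parties. Each party applies a channel $\cA$, and a referee measures the outputs jointly. The channel is $\epsilon$-locally differentially private ($\epsilon$-LDP) if $\cA(\tau)\le e^\epsilon\cA(\tau')$ for all states $\tau,\tau'$. For $\epsilon=\infty$ we allow every channel. Set
\begin{align}
\SC_{\epsilon,k}(\rho,\sigma):=\min\big\{\SC(\cA(\rho),\cA(\sigma))\;:\;\cA\text{ is $\epsilon$-LDP with output dimension at most }k\big\},
\end{align}
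and $\SC_\epsilon:=\min_k\SC_{\epsilon,k}$.

Cheng, Hirche and Rouz\'e~\cite{CHR}, and independently Nuradha and Wilde~\cite{NW}, gave upper and lower bounds on $\SC_\epsilon$. In~\cite{CHR} the output system is left unspecified, while the upper bounds come from a channel that outputs a single bit. This raises the question of how large the output has to be, and whether it has to be quantum. For $\epsilon=\infty$ this is the problem of hypothesis testing under a communication constraint.

For probability distributions one quantizes the likelihood ratio. Building on Bhatt, Nazer, Ordentlich and Polyanskiy~\cite{BNOP} and on Pensia, Jog and Loh~\cite{PJL,PJL24}, Kazemi, Pensia and Jog~\cite{KPJ} showed that $k$ symbols cost a factor $O(1+(\log\SC)/k)$ over almost the whole range of priors and errors, and that this is tight. The private case is treated in~\cite{PAJL,KPJ}. For quantum states with $\alpha=\beta$, a measurement attaining the fidelity reduces the problem to the classical one. For unequal errors no measurement is good enough, and noncommuting states have no likelihood ratio to quantize.

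We define the worst-case cost $\cP_{\epsilon,k}(N)$ as the least number $\cP\ge1$ such that
\begin{align}\label{eq:price}
\SC_{\epsilon,k}(\rho,\sigma)\le \cP\,\SC_\epsilon(\rho,\sigma)
\end{align}
for all $\rho\ne\sigma$, in every finite dimension, with $\SC_\epsilon(\rho,\sigma)\le N$. Our main result, Theorem~\ref{thm:main}, states that for $k\ge2$ and $N\ge\log^2(1/\beta)$,
\begin{align}\label{eq:Lambda}
\cP_{\epsilon,k}(N)\asymp\Lambda(L,k,J):=1+\frac Lk+\Big(\log^*\min\{L,J\}-\log^*\frac kL\Big)_+ ,
\end{align}
where $\log^*$ is the iterated logarithm and
\begin{align}\label{eq:LJ}
L=1+\min\{\epsilon,\log N\},\qquad J=\frac{\log(\alpha\beta)}{\log\alpha}.
\end{align}
In particular, dimension $k\ge L\log L$ costs only a constant factor, and a constant factor requires $k\gtrsim L$. So about $\log_2\log\SC$ qubits per copy suffice without privacy, and about $\log_2\epsilon$ qubits suffice under $\epsilon$-LDP for large $\epsilon$. The messages do have to be quantum in general: classical messages of unlimited length can cost a factor of order $\min\{L,J\}$. The last term in~\eqref{eq:Lambda} shows that the classical theorem of~\cite{KPJ} is false for quantum states, although only barely. At $k\asymp L$ the classical cost is bounded, while the quantum cost is of order $\log^*\min\{L,J\}$.

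The upper bound rests on a reverse data processing inequality, Theorem~\ref{thm:rdpi}. Put $h_\lambda(\rho\|\sigma)=1-\tr\rho^{1-\lambda}\sigma^\lambda$. For all $\rho\neq\sigma$, $\lambda\in(0,1/2]$ and $k\ge2$, some channel $\cN$ with $k$-dimensional output satisfies
\begin{align}
h_\lambda(\cN(\rho)\|\cN(\sigma))\gtrsim \frac{h}{\Lambda(\log_2(2/h),k,1/\lambda)},\qquad h=h_\lambda(\rho\|\sigma).
\end{align}
There are versions for the relative entropy of comparable states and for the Holevo information of two equiprobable states. The proof replaces the likelihood ratio by the optimizers $X$ in a variational formula going back to Pusz and Woronowicz~\cite{PW} and Kosaki~\cite{Kosaki}. These operators are not normal and do not commute with each other. The formula involves both $X^*X$ and $XX^*$, but only the first must be kept to within a constant. The slack in the second allows many optimizers to share one family of spectral projections.

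Classical quantizers become lossless as $k\to\infty$, uniformly over pairs with bounded likelihood ratio. Theorem~\ref{thm:nogo} shows that this fails for quantum states. A constant factor is therefore the best that a dimension-free inequality for the relative entropy can give.

Apart from the works above, the sample complexity of unconstrained quantum testing is studied in~\cite{invitation}, and exponents for distributed tests on bipartite states in~\cite{SHCB}. Exact compression of families of states or measurements is described in~\cite{KI,BRW}. We are not aware of earlier tight bounds on the cost~\eqref{eq:price} for quantum states with unequal errors.

\section{Preliminaries}

\subsection{Notations}
All systems are finite dimensional. We write $\{H>x\}$ for a spectral projection, $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, and $\cN^*$ for the adjoint of a channel. Inverses are taken on supports. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. The logarithm $\log$ is natural, and $\log_+=\max\{\log,0\}$. We set $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*\log_2x$ otherwise. The function $\Lambda$ in~\eqref{eq:Lambda} is nondecreasing in $L$ and $J$, and it changes by at most a constant factor when $L$ does.

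A \emph{scale} is a number $w\in\{1,2,4,8,\dots\}$. Every sum over $w$ runs over scales only.

\subsection{Divergences and distance measures}
For states $\rho\ne\sigma$ let $\Delta=\rho-\sigma$, $E_\gamma(\rho\|\sigma)=\tr(\rho-\gamma\sigma)_+$ and $T=E_1(\rho\|\sigma)$. For $\lambda\in(0,1/2]$ put
\[
Q_\lambda=\tr\rho^{1-\lambda}\sigma^\lambda,\qquad h_\lambda=1-Q_\lambda,\qquad \xi_\lambda=-\log Q_\lambda .
\]
Thus $\xi_\lambda/\lambda$ is the Petz R\'enyi divergence of order $1-\lambda$, which is additive and satisfies data processing. Audenaert et al.~\cite{Aud} proved that for $A,B\ge0$ and $P=\{A-B>0\}$,
\begin{align}\label{eq:aud}
\tr A(I-P)+\tr BP\le\tr A^{1-\lambda}B^\lambda .
\end{align}
In particular $h_\lambda\le T$. The relative entropy is given by Frenkel's formula~\cite{Frenkel,HT},
\begin{align}\label{eq:frenkel}
D(\rho\|\sigma)=\int_1^\infty\big(\gamma^{-1}E_\gamma(\rho\|\sigma)+\gamma^{-2}E_\gamma(\sigma\|\rho)\big)\,d\gamma .
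\end{align}

For $x,y>0$ define
\begin{align}\label{eq:psi}
\psi(x,y):=\int_0^\infty\frac{dt}{(1+t)(x+ty)}=\frac{\log x-\log y}{x-y}\le\min\Big\{\frac1{\sqrt{xy}},\frac{1+\log_+(x/y)}{x}\Big\}.
\end{align}
Let $\omega>0$ have eigenvalues $\mu_j$. The Kubo--Mori norm of a matrix $Z$, written in an eigenbasis of $\omega$, is
\begin{align}\label{eq:km}
\|Z\|_\omega^2:=\sum_{j,l}|Z_{jl}|^2\psi(\mu_l,\mu_j)=\int_0^\infty\max_Y\big(2\re\tr Y^*Z-\tr\omega Y^*Y-t\tr\omega YY^*\big)\frac{dt}{1+t}.
\end{align}
This expression is invariant under $Z\mapsto Z^*$. As a function of $\omega$ it is nonincreasing and homogeneous of degree $-1$. Taylor's formula gives, as in~\cite{GR},
\begin{align}\label{eq:taylor}
D(\rho\|\sigma)=\int_0^1(1-y)\|\Delta\|^2_{\sigma+y\Delta}\,dy\le\|\Delta\|_\sigma^2 .
\end{align}

Our constructions use the quadratic functional
\[
\Phi_t(X):=2\re\tr\Delta X-\tr\rho X^*X-t\tr\sigma XX^*,\qquad t\ge1,
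\]
see~\cite{PW,Kosaki,LR}. Write $\rho=\sum_i x_i\kb{u_i}{u_i}$ and $\sigma=\sum_j y_j\kb{v_j}{v_j}$. Completing the square in each entry $\langle v_j|X|u_i\rangle$ yields
\begin{align}\label{eq:G}
G_t(\rho\|\sigma):=\max_X\Phi_t(X)=\sum_{i,j}|\langle u_i|v_j\rangle|^2\frac{(x_i-y_j)^2}{x_i+ty_j},
\end{align}
with $0/0=0$. A maximizer satisfies
\begin{align}\label{eq:opt}
\tr\Delta X=\tr\rho X^*X+t\tr\sigma XX^*=G_t .
\end{align}
The function $G_t$ is nonincreasing in $t$, with $G_1\le2$ and $G_1\le2G_2$. The choice $X=T\operatorname{sign}(\Delta)$ gives $G_1\ge2T^2$. For $J\in[1,\infty]$ define
\[
S_J(\rho\|\sigma):=\sum_{w\le J}w\,G_{2^w}(\rho\|\sigma).
\]
Then $S_J\ge G_2\ge T^2$. Shifting the scales by a factor of eight shows that
\begin{align}\label{eq:slack}
\sum_{w\le J}w\,G_{2^{w/8}}\le 8S_J+7G_1\le22S_J .
\end{align}
This is the slack mentioned in the introduction: at scale $w$ we can afford a loss exponential in $w$ in the term $\tr\sigma XX^*$. The next two lemmas are proved in the appendix.

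\begin{lemma}\label{lem:compare}
For all states and all $\lambda\in(0,1/2]$, we have $h_\lambda\asymp\lambda S_{1/\lambda}$ and $D\asymp S_\infty$.
\end{lemma}

\begin{lemma}\label{lem:bounded}
For all states and all $t\ge1$, there is an $X$ with $\|X\|\le4$ and $\Phi_t(X)\ge G_t/64$.
\end{lemma}

\section{Sample complexity and reverse data processing}

We first recall that one R\'enyi divergence governs the sample complexity. The choice of its order is that of~\cite{KPJ}.

\begin{proposition}\label{prop:sc}
Let $0<\beta\le\alpha\le1/8$ and $\lambda=\log\alpha/\log(\alpha\beta)$. Then
\[
\frac{\log(1/\alpha)}{6\xi_\lambda}\le\SC(\rho,\sigma)\le1+\frac{2\log(1/\alpha)}{\xi_\lambda}.
\]
Moreover, if $Q_\lambda\le1/16$, some two-outcome measurement retains at least a quarter of $\xi_\lambda$.
\end{proposition}
\begin{proof}
Note that $\beta^\lambda=\alpha^{1-\lambda}$. By~\eqref{eq:aud} with $A=\rho^{\otimes n}/\alpha$ and $B=\sigma^{\otimes n}/\beta$, some test has errors $\alpha',\beta'$ with $\alpha'/\alpha+\beta'/\beta\le\alpha^{-2}Q_\lambda^n$. This gives the upper bound. Conversely, if a test has errors at most $\alpha$ and $\beta$, data processing gives $Q_\lambda^n\le\beta^\lambda+\alpha^{1-\lambda}\le2\sqrt\alpha\le\alpha^{1/6}$.

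The last claim is clear if $Q_\lambda=0$. Otherwise define $\alpha_0,\beta_0$ by $\alpha_0^{1-\lambda}=\beta_0^\lambda=\sqrt{Q_\lambda}$. By~\eqref{eq:aud}, a test on one copy has errors at most $\alpha_0$ and $\beta_0$. After this test the value of $Q_\lambda$ is at most $2\sqrt{Q_\lambda}\le Q_\lambda^{1/4}$.
\end{proof}

The same proof applies to the Bayesian sample complexity with prior $p\le1/2$ on $\rho$ and error $\delta\le p/8$, with $\alpha=\delta/p$ and $\beta=\delta/(1-p)$. Theorem~\ref{thm:main} below therefore holds in that setting too.

We prove two reverse data processing inequalities. The first assumes that the relative difference between the states is nowhere much larger than their trace distance.

\begin{theorem}\label{thm:core}
Let $L\ge1$ be an integer and let $\rho\ne\sigma$ satisfy
\begin{align}\label{eq:range}
\pm\Delta\le2^LT\rho\qquad\text{and}\qquad\pm\Delta\le2^LT\sigma .
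\end{align}
For every $J\in[1,\infty]$ and $k\ge2$, some channel $\cN$ with output dimension at most $k$ satisfies
\[
S_J(\cN(\rho)\|\cN(\sigma))\gtrsim\frac{S_J(\rho\|\sigma)}{\Lambda(L,k,J)} .
\]
In particular, the same holds for $h_\lambda$ with $J=1/\lambda$, and for $D$ with $J=\infty$.
\end{theorem}

\begin{theorem}\label{thm:rdpi}
Let $\rho\ne\sigma$ be any states, $\lambda\in(0,1/2]$, $h=h_\lambda(\rho\|\sigma)$ and $k\ge2$. Some channel $\cN$ with output dimension at most $k$ satisfies
\[
h_\lambda(\cN(\rho)\|\cN(\sigma))\gtrsim\frac{h}{\Lambda(\log_2(2/h),k,1/\lambda)} .
\]
\end{theorem}

As a by-product we obtain a quantum counterpart of the information-distilling quantizers of~\cite{BNOP}. Let $\mu=(\rho+\sigma)/2$ and let $\JS(\rho\|\sigma)=\frac12D(\rho\|\mu)+\frac12D(\sigma\|\mu)$ be the Holevo information of the uniform ensemble.

\begin{corollary}
If $\chi=\JS(\rho\|\sigma)>0$ and $k\ge2$, some channel with output dimension at most $k$ satisfies $\JS(\cN(\rho)\|\cN(\sigma))\gtrsim\chi/\Lambda(\log_2(2/\chi),k,\infty)$.
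\end{corollary}
\begin{proof}
For $|x|\le1/2$ we have $\mu+x\Delta\le2\mu$, so~\eqref{eq:taylor} gives $D(\mu+x\Delta\|\mu)\asymp x^2\|\Delta\|_\mu^2$. Hence $\JS\asymp D(\mu+\Delta/4\|\mu)$, both before and after any channel. Both $\mu$ and $\mu+\Delta/4$ dominate $\pm\Delta/4$. This pair therefore satisfies~\eqref{eq:range} with $L=\lceil\log_2(4/T)\rceil$, and~\eqref{eq:frenkel} gives $\chi\lesssim T$. Apply Theorem~\ref{thm:core} to it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

Write $\Delta=\sigma^{1/2}K\sigma^{1/2}$ with $\|K\|\le2^LT$, and note that $\sigma\le2^{L+1}\rho$. By~\eqref{eq:G}, $G_t\le t^{-1}\tr\Delta\sigma^{-1}\Delta\le4^LT^2/t$. The scales $w>4L$ thus contribute $O(T^2)=O(G_2)$ to $S_J$, and we may assume $J\le4L$. Let $S^\star$ be the supremum of $S_J(\cN(\rho)\|\cN(\sigma))$ over channels with output dimension at most $k$.

\paragraph{The case $k=2$.} Let $g$ be the largest value of $G_1$ after a two-outcome measurement. The Helstrom measurement shows that $g\ge2T^2$. For $x>0$, let $p$ and $q$ be the probabilities of $\{\rho-(1+x)\sigma>0\}$ under $\rho$ and $\sigma$. Then $p-q\ge E_{1+x}(\rho\|\sigma)$ and $p-q\ge xq$, so
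\[
g\ge\frac{(p-q)^2}{p+q}\ge\frac{x}{x+2}E_{1+x}(\rho\|\sigma)\ge\frac12\int_{1+x}^{1+2x}E_\gamma(\rho\|\sigma)\frac{d\gamma}\gamma .
\]
The same holds with the states exchanged. The integrand in~\eqref{eq:frenkel} vanishes beyond $1+2^LT$, and the interval $[1,1+T]$ contributes at most $2T^2$. Summing over $x=T,2T,\dots,2^{L-1}T$ gives $D\le(4L+1)g$. Hence $S_J\lesssim D\lesssim LS^\star$.

\paragraph{The case $k\ge3$.} For a set $\Gamma$ of scales not exceeding $J$, put $S_\Gamma=\sum_{w\in\Gamma}wG_{2^w}(\rho\|\sigma)$. The following lemma contains the construction.

\begin{lemma}\label{lem:channel}
If $w_0=\min\Gamma$ and $S_\Gamma\ge T^2/(8L)$, then
$\displaystyle S_\Gamma\lesssim\Big(1+\frac{L\,|\Gamma|}{k\,w_0}\Big)S^\star$.
\end{lemma}
\begin{proof}
Let $X_w$ maximize $\Phi_{2^w}$, and define
\[
R=\sum_{w\in\Gamma}w2^wX_wX_w^*,\qquad\kappa=2^{w_0/4},\qquad P_b=\{\kappa^{b-1}<R\le\kappa^b\}\quad(b\in\mathbb Z).
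\]
By~\eqref{eq:opt}, $\tr\sigma R\le S_\Gamma$.

\emph{Step 1: few projections matter.} For $P_-=\{R\le\theta_-\}$ and $P_+=\{R>\theta_+\}$ we have
\begin{align*}
|\tr\Delta P_-X_w|&\le2T\|P_-X_w\|\le2T\sqrt{\theta_-},\\
|\tr\Delta P_+X_w|&\le\|K\|\sqrt{\tr\sigma P_+}\sqrt{\tr\sigma X_w^*X_w}\le4^LT\,S_\Gamma/\sqrt{\theta_+}.
\end{align*}
Take $\sqrt{\theta_-}=S_\Gamma/(64LT)$ and $\sqrt{\theta_+}=32L4^LT$, whose ratio is at most $2^{O(L)}$. Round $\theta_-$ down and $\theta_+$ up to powers of $\kappa$. Since $\sum_{w\in\Gamma}w\le8L$, we obtain a set $\mathcal B$ of $O(L/w_0)$ integers with
\begin{align}\label{eq:linear}
\sum_{w\in\Gamma}\sum_{b\in\mathcal B}w\re\tr\Delta P_bX_w\ge S_\Gamma/2 .
\end{align}

\emph{Step 2: the channel.} Let $\mathcal I\subseteq\mathcal B\times\Gamma$. The output space has an orthonormal basis consisting of a vector $\ket{b,w}$ for each $(b,w)\in\mathcal I$, a vector $\ket b$ for each $b$ that occurs in $\mathcal I$, and one more vector $\ket\perp$. Its dimension is at most $2|\mathcal I|+1$. Put
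\[
V_b=\frac1{\sqrt2}P_b,\qquad V_{b,w}=\frac{a_{bw}}{\sqrt2}P_bX_w,\qquad a_{bw}^2=2^{w-1}\kappa^{-b}.
\]
We have $\sum_b\kappa^{-b}P_b\le R^{-1}$ and $X_w^*R^{-1}X_w\le I/(w2^w)$. Therefore
\[
\sum_bV_b^*V_b+\sum_{b,w}V_{b,w}^*V_{b,w}\le\frac I2+\sum_w\frac I{4w}\le I .
\]
Choose $V_\perp$ so that $V=\sum_x\ket x\otimes V_x$ is an isometry, where $x$ runs over all basis labels. The channel $\cN$ applies $V$ and traces out the second factor. Thus $\cN^*(\kb xy)=V_x^*V_y$.

\emph{Step 3: the output divergence.} Let $Y_w=\sum_b2a_{bw}^{-1}\kb b{b,w}$, summed over the $b$ with $(b,w)\in\mathcal I$. With the same range of summation,
\[
\cN^*(Y_w)=\sum_bP_bX_w,\qquad \cN^*(Y_w^*Y_w)=2\sum_bX_w^*P_bX_w,\qquad\cN^*(Y_wY_w^*)=2^{2-w}\sum_b\kappa^bP_b .
\]
Also $\kappa^bP_b\le2^{w/4}RP_b$. Insert $Y_w/36$ into the functional $\Phi_{2^{w/8}}$ of the output pair and use~\eqref{eq:slack}. This gives $22\,S_J(\cN(\rho)\|\cN(\sigma))\ge\sum_{(b,w)\in\mathcal I}v_{bw}$, where
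\[
v_{bw}=\frac{2w}{36}\re\tr\Delta P_bX_w-\frac{w}{36^2}\Big(2\tr\rho X_w^*P_bX_w+4\cdot2^{-w/2}\tr\sigma RP_b\Big)
\]
does not depend on $\mathcal I$. From~\eqref{eq:opt}, \eqref{eq:linear} and $\sum_ww2^{-w/2}<4$ we get
\[
\sum_{(b,w)\in\mathcal B\times\Gamma}v_{bw}\ge\frac{S_\Gamma}{36}-\frac{18S_\Gamma}{36^2}=\frac{S_\Gamma}{72}.
\]
Let $\mathcal I$ consist of the $\lfloor(k-1)/2\rfloor\ge k/4$ pairs with the largest $v_{bw}$, or of all pairs if there are fewer. As there are $O(L|\Gamma|/w_0)$ pairs in total, the lemma follows.
\end{proof}

It remains to divide the scales into groups. Let $z=\max\{1,k/L\}$, $\ell_0=0$ and $\ell_{i+1}=\ell_i+\lceil z2^{\ell_i/2}\rceil$. Put $\Gamma_i=\{2^\ell\le J:\ell_i\le\ell<\ell_{i+1}\}$. Then
\[
\sum_i|\Gamma_i|2^{-\ell_i}\le\sum_i2z2^{-\ell_i/2}\le7z .
\]
We have $\ell_1\ge z$ and $\ell_{i+1}\ge2\ell_i$, so $\ell_{i+2}\ge2^{\ell_i}$. The number $r$ of nonempty groups is therefore at most $2(\log^*J-\log^*z)_++3$. It is also at most $4L$, so the groups with $S_{\Gamma_i}<T^2/(8L)$ contribute at most $T^2/2\le S_J/2$. Summing Lemma~\ref{lem:channel} over the other groups gives
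\[
S_J\lesssim(r+zL/k)\,S^\star\lesssim\Lambda(L,k,J)\,S^\star .
\]
The statements about $h_\lambda$ and $D$ follow from Lemma~\ref{lem:compare}.\qed

\subsection{Proof of Theorem~\ref{thm:rdpi}}

Let $J=1/\lambda$, $S=S_J(\rho\|\sigma)$ and $g_w=G_{2^w}(\rho\|\sigma)$. Since $S\asymp Jh$ and $T\ge h$, there is a positive integer $L\asymp\log_2(2/h)$ with $S\ge J2^{-L}$ and $T\ge2^{-L}$. Call a scale small if $w\le8(L+10)$, and large otherwise.

\paragraph{Small scales carry at least half of $S$.} Apply the channel that, with probability $s\le1/2$, replaces its input by $(\rho+\sigma)/2$. Let $\rho',\sigma'$ be the outputs. The operator from Lemma~\ref{lem:bounded} gives
\[
G_t(\rho'\|\sigma')\ge G_t(\rho\|\sigma)/128-32st .
\]
Take $s=2^{-CL}$ with a large universal $C$. Summing over the small scales yields $S_J(\rho'\|\sigma')\ge S/512$. The new trace distance is at least $2^{-L-1}$, and $\pm(\rho'-\sigma')$ is dominated by both $(2/s)\rho'$ and $(2/s)\sigma'$. So~\eqref{eq:range} holds with $O(L)$ in place of $L$, and Theorem~\ref{thm:core} applies.

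\paragraph{Large scales carry at least half of $S$.} Here a measurement suffices. Discard the scales with $g_w<2^{-L}/16$ or $w<J2^{-L}/32$. This costs at most $J2^{-L}/4\le S/4$ and leaves at most $L+6$ large scales. Let $\Gamma$ consist of the $k-1$ of these with the largest $wg_w$, or of all of them if there are fewer. Then $\sum_{w\in\Gamma}wg_w\gtrsim S/(1+L/k)$.

Let $X_w$ maximize $\Phi_{2^w}$, and put
\[
R=\sum_{w\in\Gamma}2^{w/2}X_wX_w^*,\qquad P_w=\{R>2^{w/4}\},\qquad p_w=\tr\rho P_w .
\]
The projections $P_w$ are nested, so they are events of one measurement $\cN$ with at most $k$ outcomes. By~\eqref{eq:opt}, $\tr\sigma R\le1$, and hence $\tr\sigma P_w\le2^{-w/4}$. Also $\|(I-P_w)X_w\|\le2^{-w/8}$. The Cauchy--Schwarz inequality gives
\[
g_w\le|\tr\rho P_wX_w|+|\tr\rho(I-P_w)X_w|+|\tr\sigma X_w|\le\sqrt{p_wg_w}+3\cdot2^{-w/8},
\]
so that $p_w\ge g_w-6\cdot2^{-w/8}$. Using the indicator of the event $P_w$ in~\eqref{eq:G},
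\[
G_{2^{w/8}}(\cN(\rho)\|\cN(\sigma))\ge p_w-(2+2^{w/8})\tr\sigma P_w\ge g_w-9\cdot2^{-w/8}\ge g_w/2 .
\]
By~\eqref{eq:slack}, $S_J(\cN(\rho)\|\cN(\sigma))\gtrsim S/(1+L/k)$. In both cases Lemma~\ref{lem:compare} finishes the proof.\qed

\section{Locally differentially private hypothesis testing with short messages}

\begin{theorem}\label{thm:main}
Let $0<\beta\le\alpha\le1/8$, $\epsilon\in(0,\infty]$, $k\ge2$ and $N\ge1$, and let $L$ and $J$ be given by~\eqref{eq:LJ}.
\begin{enumerate}
\item $\cP_{\epsilon,k}(N)\lesssim\Lambda(L,k,J)$.
\item If $N\ge\log^2(1/\beta)$, then $\cP_{\epsilon,k}(N)\gtrsim\Lambda(L,k,J)$.
\item If $N\ge\log^2(1/\beta)$ and the $k$-dimensional outputs are replaced by classical outputs of arbitrary size, the worst-case cost is $\gtrsim\min\{L,J\}$.
\end{enumerate}
\end{theorem}

Throughout this section $\lambda=1/J$, as in Proposition~\ref{prop:sc}.

\subsection{Achievability}

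Let $\cA$ attain $\SC_\epsilon(\rho,\sigma)\le N$, and let $Q,h,\xi$ be the values of $Q_\lambda,h_\lambda,\xi_\lambda$ for its outputs. By Proposition~\ref{prop:sc} it suffices to find an $\epsilon$-LDP channel with output dimension at most $k$ whose outputs have $\xi_\lambda\gtrsim\xi/\Lambda(L,k,J)$. Post-processing preserves privacy, so the last claim of that proposition settles the case $Q\le1/16$. Otherwise $\xi\le3h$. Since $\xi_\lambda\ge h_\lambda$ always holds, it is then enough to retain a fraction of order $1/\Lambda(L,k,J)$ of $h$.

Suppose first that $\log N\le\epsilon$. Proposition~\ref{prop:sc} gives $h\gtrsim1/N$, so we can apply Theorem~\ref{thm:rdpi} to $\cA(\rho)$ and $\cA(\sigma)$.

Suppose now that $\epsilon<\log N$. The binary channel of~\cite{CHR} is the Helstrom measurement followed by randomized response. It is $\epsilon$-LDP and multiplies $T$ by $\tanh(\epsilon/2)$. Let $\cA'$ apply this channel or $\cA$, each with probability $1/2$, and reveal the choice. Then $\cA'$ is $\epsilon$-LDP, and its outputs have $h_\lambda\ge h/2$ and trace distance $T'\ge\frac12\tanh(\epsilon/2)T$. Write $\Delta=T(\tau_+-\tau_-)$ with states $\tau_\pm$. For every state $\tau$, privacy gives
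\[
\pm\cA'(\Delta)\le T(e^\epsilon-e^{-\epsilon})\cA'(\tau)\le8e^\epsilon\,T'\cA'(\tau).
\]
So $\cA'(\rho)$ and $\cA'(\sigma)$ satisfy~\eqref{eq:range} with exponent $O(1+\epsilon)$, and Theorem~\ref{thm:core} applies. This proves the first part of Theorem~\ref{thm:main}.

\subsection{Optimality}

The two lower bounds are trivial for bounded $L$, so assume that $L$ exceeds a large constant. Let $B=\lfloor L/10\rfloor$. We construct three pairs $\sigma$ and $\rho=\sigma+\Delta$. In each case $\phi$ denotes one eighth of the smallest eigenvalue of $\sigma$, and
\begin{align}\label{eq:hard}
\pm\Delta\le\sigma/2,\qquad\sigma\ge2^{-2B-1}I,\qquad S_J(\rho\|\sigma)\ge\phi/2 .
\end{align}

\begin{lemma}\label{lem:reduction}
Assume~\eqref{eq:hard} and $N\ge\log^2(1/\beta)$. Then $\SC_\epsilon(\rho,\sigma)\le N$. If every channel in some class satisfies $D(\cN(\rho)\|\cN(\sigma))\le D_0$, then a test that uses channels from this class needs $n\gtrsim\SC_\epsilon(\rho,\sigma)\,S_J(\rho\|\sigma)/D_0$ samples.
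\end{lemma}
\begin{proof}
Let $d$ be the dimension and $\nu=2^{-2B-2}$, so that $\rho,\sigma\ge\nu I$. The channel $\cA(X)=(1-d\nu/2)X+\frac\nu2\tr(X)I$ is $\epsilon$-LDP, because its outputs lie between $\frac\nu2I$ and $I$, and $e^\epsilon\ge e^{L-1}\ge2/\nu$. It shrinks $\Delta$ by at most a factor of two, and $\cA(\rho)\le2\rho$, $\cA(\sigma)\le2\sigma$. One quarter of a maximizer in~\eqref{eq:G} then shows that $\cA$ retains at least $G_t/8$. Lemma~\ref{lem:compare} and Proposition~\ref{prop:sc} give
\[
\SC_\epsilon\lesssim\frac{\log(1/\beta)}{S_J(\rho\|\sigma)}\lesssim4^B\sqrt N .
\]
Since $\log N\ge L-1$ and $L$ is large, $\SC_\epsilon\le N$. On the other hand, data processing applied to a successful test gives $nD_0\ge(1-\alpha)\log(1/\beta)-\log2\ge\frac12\log(1/\beta)$.
\end{proof}

The last step only uses that each message adds at most $D_0$ to the relative entropy. The lower bounds therefore also hold when the referee selects each channel by a classical instruction that depends on the earlier messages.

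In what follows $\cN$ is a channel, $\omega=\cN(\sigma)$, and the output space is restricted to the support of $\omega$. By~\eqref{eq:taylor} it suffices to bound $\|\cN(\Delta)\|_\omega^2$.

\subsubsection{Converse, Part I: the term $L/k$}

We use a classical pair with geometrically spaced probabilities, in the spirit of~\cite{BNOP,PJL}, and show that quantum messages do not help. Take letters $(b,\pm)$ for $1\le b\le B$, with
\[
\sigma(b,\pm)=p_b\propto4^b,\qquad\Delta(b,\pm)=\pm\sqrt{\phi p_b}.
\]
Then~\eqref{eq:hard} holds and $S_J\ge G_2\ge B\phi/2$.

Let $\cN$ have output dimension at most $k$ and map $(b,\pm)$ to $\tau_b^\pm$. Then $\cN(\Delta)=Z^+-Z^-$ with $Z^\pm=\sum_b\sqrt{\phi p_b}\,\tau_b^\pm$. Let $Z$ be either of these. Splitting the sum at $\sqrt{p_b}=x$ gives
\[
0\le Z\le\sqrt\phi\,(2xI+\omega/x)\qquad\text{for all }x>0 .
\]
Put $\Pi_a=\{4^{a-1}<\omega\le4^a\}$. The choice $x=2^a$ shows that $\|\Pi_aZ\Pi_a\|\le3\sqrt\phi\,2^a$. Since $Z\ge0$, it follows that $\|\Pi_aZ\Pi_{a'}\|^2\le9\phi2^{a+a'}$. By~\eqref{eq:psi},
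\[
\|Z\|_\omega^2\lesssim\sum_{a\le a'}\operatorname{rank}(\Pi_a)\,\phi2^{a+a'}\,\frac{1+a'-a}{4^{a'}}\lesssim k\phi .
\]
Lemma~\ref{lem:reduction} yields $\cP_{\epsilon,k}(N)\gtrsim B/k\gtrsim L/k$.

\subsubsection{Converse, Part II: the iterated logarithm}

The pair below has $B$ blocks. In each block, one vector $e_b$ carries coherences at many scales, arranged in $r$ groups. A short message can serve a group only by sending $e_b$ into a certain window of the spectrum of $\omega$. The windows of different groups are disjoint, so on average only a constant number of groups can be served.

Let $r$ be the largest integer with
\begin{align}\label{eq:r}
4r+3<\log^*\min\{B,J\}-\log^*(k/B).
\end{align}
If $r<1$, the last term of $\Lambda$ is bounded and there is nothing to prove. Otherwise define
\[
u_1=\lceil\max\{k/B,r,8\}\rceil,\qquad m_i=u_i^4,\qquad\Gamma_i=\{2^\ell:m_i<\ell\le2m_i\},\qquad u_{i+1}=2\cdot4^{m_i}
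\]
for $1\le i\le r$. The sets $\Gamma_i$ are disjoint, $|\Gamma_i|=m_i$, and $3u_i\le w\le u_{i+1}/2$ for $w\in\Gamma_i$. Moreover $\log^*u_1\le\log^*(k/B)+r+3$ and $\log^*u_{i+1}\le\log^*u_i+3$. So~\eqref{eq:r} implies $u_{r+1}\le\min\{B,J\}$.

Take orthonormal vectors $e_b$ and $f_{bw}$, for $1\le b\le B$ and $w\in\bigcup_i\Gamma_i$. With $p_b\propto2^b$, let
\begin{align*}
\sigma&=\sum_bp_b\Big(\kb{e_b}{e_b}+\sum_w2^w\kb{f_{bw}}{f_{bw}}\Big),\\
\Delta&=\sum_{b,w}\delta_{bw}\big(\kb{e_b}{f_{bw}}+\kb{f_{bw}}{e_b}\big),\qquad\delta_{bw}^2=\frac{\phi\,p_b2^w}{w\,m_i}\quad(w\in\Gamma_i).
\end{align*}
We have $p_1\ge2^{-2B-1}$ and $\|\sigma^{-1/2}\Delta\sigma^{-1/2}\|^2\le2\phi/p_1=1/4$. Operators of the form $\sum_bx_b\kb{e_b}{f_{bw}}$ in~\eqref{eq:G} give $G_{2^w}\ge\sum_b\delta_{bw}^2/(2p_b2^w)=B\phi/(2wm_i)$. Hence~\eqref{eq:hard} holds and
\begin{align}\label{eq:input}
S_J(\rho\|\sigma)\ge rB\phi/2 .
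\end{align}

\begin{proposition}\label{prop:logstar}
Every channel with output dimension at most $k$ satisfies $\|\cN(\Delta)\|_\omega^2\lesssim B\phi$.
\end{proposition}

Write $\tau_b=\cN(\kb{e_b}{e_b})$, $\tau_{bw}=\cN(\kb{f_{bw}}{f_{bw}})$ and $W_{bw}=\cN(\kb{e_b}{f_{bw}})$. We need a form of data processing in which projections are inserted.

\begin{lemma}\label{lem:rowcol}
Let $i$ range over a subset of $\{1,\dots,r\}$, and let $\Pi_{bi}$ be projections with $\sum_{b,i}p_b\Pi_{bi}\tau_b\Pi_{bi}\le M\omega$. Put $\nu_{bi}=\tr\Pi_{bi}\tau_b$. Then
\[
\Big\|\sum_{b,i}\sum_{w\in\Gamma_i}\delta_{bw}\Pi_{bi}W_{bw}\Big\|_\omega^2\le\sum_{b,i}\sum_{w\in\Gamma_i}\frac{\phi2^w}{wm_i}\,\psi\Big(\frac{2^w}{\nu_{bi}},\frac1M\Big).
\]
Terms with $\nu_{bi}=0$ vanish on both sides.
\end{lemma}
\begin{proof}
Let $V$ be a Stinespring isometry of $\cN$. We suppress identities on the environment. For a matrix $Y$ and $w\in\Gamma_i$, put $y_{bw}=\tr Y^*\Pi_{bi}W_{bw}=\langle YVf_{bw},\Pi_{bi}Ve_b\rangle$. The Cauchy--Schwarz inequality gives $|y_{bw}|^2\le\nu_{bi}\tr\tau_{bw}Y^*Y$. Bessel's inequality gives $\sum_{w\in\Gamma_i}|y_{bw}|^2\le\tr\Pi_{bi}\tau_b\Pi_{bi}YY^*$. Consequently
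\[
\sum_{b,w}\frac{p_b2^w}{\nu_{bi}}|y_{bw}|^2\le\tr\omega Y^*Y,\qquad\sum_{b,w}\frac{p_b}M|y_{bw}|^2\le\tr\omega YY^* .
\]
The maximum in~\eqref{eq:km} is therefore at most $\sum_{b,w}\delta_{bw}^2\,p_b^{-1}(2^w/\nu_{bi}+t/M)^{-1}$. Integrate this using~\eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logstar}]
For $U\subseteq\mathbb R$, let $\Pi_b(U)$ project onto the eigenvectors of $\omega$ whose eigenvalue $\mu$ satisfies $\log_2(\mu/p_b)\in U$. Summing a geometric series shows that
\begin{align}\label{eq:geom}
\sum_bp_b\Pi_b(U)\tau_b\Pi_b(U)\le\sum_bp_b\Pi_b(U)\le2^{1-u}\omega\qquad\text{if }U\subseteq[u,\infty).
\end{align}
For each $i$, partition $\mathbb R$ into
\[
U_i^{\rm near}=[-u_1,u_i],\qquad U_i^{\rm mid}=(-\infty,-u_1)\cup(u_i,u_{i+1}],\qquad U_i^{\rm far}=(u_{i+1},\infty).
\]
For each of the three labels put $Z_i^\bullet=\sum_b\sum_{w\in\Gamma_i}\delta_{bw}\Pi_b(U_i^\bullet)W_{bw}$. Then $\cN(\Delta)$ is the sum of all these matrices and their adjoints.

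\emph{Far terms.} By~\eqref{eq:geom}, Lemma~\ref{lem:rowcol} applies to the single index $i$ with $M=2^{1-u_{i+1}}$. The first bound in~\eqref{eq:psi} and $w\le u_{i+1}/2$ give
\begin{align}\label{eq:far}
\|Z_i^{\rm far}\|_\omega^2\le2B\phi\,2^{-u_{i+1}/4}.
\end{align}

\emph{Middle terms.} We treat all $i$ together, with $\Pi_{bi}=\Pi_b(U_i^{\rm mid})$. We have $\Pi_{bi}\tau_b\Pi_{bi}\le2\tau_b+2(I-\Pi_{bi})$, and the complement of $U_i^{\rm mid}$ lies in $[-u_1,\infty)$. By~\eqref{eq:geom} we may take $M=2^{3u_1}\ge r(2+2^{2+u_1})$. Since $\log M\le w$ and $\nu\log(1/\nu)\le1$, the second bound in~\eqref{eq:psi} gives $2^w\psi(2^w/\nu,1/M)\le3w\nu+1$.

The windows $(u_i,u_{i+1}]$ are disjoint, $p_b\tau_b\le\omega$, and $\omega$ has at most $k$ eigenvalues $\mu_j$. Hence
\[
\sum_{b,i}\nu_{bi}\le B+r\sum_j\ \sum_{b:\,p_b>2^{u_1}\mu_j}\frac{\mu_j}{p_b}\le B+2rk2^{-u_1}\le3B,
\]
where we used $2^{u_1}\ge u_1^2\ge rk/B$. Lemma~\ref{lem:rowcol} now yields
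\begin{align}\label{eq:mid}
\Big\|\sum_iZ_i^{\rm mid}\Big\|_\omega^2\le\phi\sum_{b,i}\sum_{w\in\Gamma_i}\frac{3\nu_{bi}+1/w}{m_i}\le11B\phi .
\end{align}

\emph{Near terms.} Fix $i$ and a unit eigenvector $v$ of $\omega$ with eigenvalue $\mu$. We bound the contribution of the column $v$ to the sum in~\eqref{eq:km} for $Z_i^{\rm near}$. Put
\[
\zeta_b=\max\{0,\log_2(\mu/p_b)\},\qquad x_{bw}=p_b2^w\langle v|\tau_{bw}|v\rangle/\mu .
\]
Then $\sum_{b,w}x_{bw}\le1$ and $x_{bw}\le2^{w-\zeta_b}$. Complete positivity gives $\|W_{bw}v\|^2\le\langle v|\tau_{bw}|v\rangle$. Each eigenvector of $\omega$ lies in the range of $\Pi_b(U_i^{\rm near})$ for at most $3u_i$ values of $b$. For such $b$, its eigenvalue $\mu_j$ satisfies $\psi(\mu,\mu_j)\le(1+u_1+\zeta_b)/\mu$. The column therefore contributes at most
\[
\frac{3u_i}\mu\sum_b(1+u_1+\zeta_b)\Big\|\sum_{w\in\Gamma_i}\delta_{bw}W_{bw}v\Big\|^2\le\frac{3u_i\phi}{m_i}\sum_b(1+u_1+\zeta_b)\Big(\sum_{w\in\Gamma_i}\sqrt{\frac{x_{bw}}w}\Big)^2 .
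\]
We claim that the last sum over $b$ is $O(1)$. Split the inner sum at $w=\zeta_b/2$. The scales $w\ge\zeta_b/2$ in $\Gamma_i$ satisfy $\sum1/w\le2/\max\{\zeta_b/2,u_1\}$. By Cauchy--Schwarz they contribute $O(\sum_{b,w}x_{bw})=O(1)$. Scales $w<\zeta_b/2$ occur only when $\zeta_b>2u_1$, and they have $x_{bw}\le2^{-\zeta_b/2}$. They contribute $O(\sum_b\zeta_b2^{-\zeta_b/2})$, which is $O(1)$ because the positive $\zeta_b$ are spaced one apart. This proves the claim. Summing over at most $k\le Bu_i$ columns gives
\begin{align}\label{eq:near}
\|Z_i^{\rm near}\|_\omega^2\lesssim ku_i\phi/m_i\le B\phi/u_i^2 .
\end{align}

The sums $\sum_i1/u_i$ and $\sum_i2^{-u_{i+1}/8}$ are bounded. The proposition follows from \eqref{eq:far}, \eqref{eq:mid}, \eqref{eq:near} and the triangle inequality.
\end{proof}

Together with~\eqref{eq:input} and Lemma~\ref{lem:reduction}, this gives $\cP_{\epsilon,k}(N)\gtrsim r$. Combined with Part I, it proves the second part of Theorem~\ref{thm:main}.

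\subsubsection{Converse, Part III: classical messages}

Let $w$ be the largest scale not exceeding $\min\{B,J\}$. On a qubit with basis $e,f$, take
\[
\sigma=p\,(\kb ee+2^w\kb ff),\qquad\Delta=\sqrt{\phi p2^w}\,(\kb ef+\kb fe),\qquad p=\frac1{1+2^w}.
\]
Multiples of $\kb ef$ in~\eqref{eq:G} give $G_{2^w}\ge\phi/2$. So~\eqref{eq:hard} holds and $S_J\ge w\phi/2$. For any measurement $\cN$ with effects $M_y$,
\[
\|\cN(\Delta)\|_\omega^2=\sum_y\frac{(\tr M_y\Delta)^2}{\tr M_y\sigma}\le4\phi\sum_y\langle e|M_y|e\rangle=4\phi,
\]
because $|\langle e|M_y|f\rangle|^2\le\langle e|M_y|e\rangle\langle f|M_y|f\rangle$ and $\tr M_y\sigma\ge p2^w\langle f|M_y|f\rangle$. By Lemma~\ref{lem:reduction} the cost is $\gtrsim w\gtrsim\min\{L,J\}$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Nearly lossless compression is impossible in general}

Suppose two distributions have likelihood ratio between $1/2$ and $3/2$. Sorting the ratio into $k$ equal intervals loses $O(k^{-2})$ of the relative entropy, by Taylor's theorem. So short messages nearly attain the optimal Stein exponent. For quantum states this is false.

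\begin{theorem}\label{thm:nogo}
There are constants $\delta>0$ and $m\in\mathbb N$ such that, for every sufficiently large $d$, some states on $\mathbb C^m\otimes\mathbb C^d$ with $\frac12\sigma\le\rho\le\frac32\sigma$ have the following property. If the output of $\cN$ consists of a classical register of any size and a quantum system of dimension at most $d/2$, then
\[
D(\cN(\rho)\|\cN(\sigma))\le D(\rho\|\sigma)-\delta\le(1-\delta)D(\rho\|\sigma).
\]
\end{theorem}

We use two known results. By~\cite{JRSWW}, for all $\sigma$ and $\cN$ there is a channel $\cR$ with $\cR(\cN(\sigma))=\sigma$ and
\begin{align}\label{eq:recovery}
D(\rho\|\sigma)-D(\cN(\rho)\|\cN(\sigma))\ge-2\log F(\rho,\cR(\cN(\rho)))\ge\tfrac14\|\rho-\cR(\cN(\rho))\|_1^2,
\end{align}
where $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. By~\cite{Hastings}, quantum expanders exist: there are constants $q\in\mathbb N$ and $\gamma>0$, and for all large $d$ unitaries $U_1,\dots,U_q$ on $\mathbb C^d$, such that every matrix $K$ satisfies
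\begin{align}\label{eq:expander}
\sum_i\|[U_i,K]\|_2^2\ge\gamma\big(\|K\|_2^2-|\tr K|^2/d\big).
\end{align}
Using expanders to obstruct low-dimensional approximation is an idea from operator space theory~\cite{Pisier}. Here we encode an expander in just two states.

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Let $m=q+2$, with indices $0,\dots,q+1$, and let $s_i\propto2^{2^i}$ be a probability vector. The ratios $s_j/s_i$ with $i\ne j$ are all distinct. Put $U_{0i}=U_i$ and $U_{i0}=U_i^*$ for $1\le i\le q$, and $U_{ij}=I$ for all other $i\neq j$. Define
\[
F_{ij}=\kb ij\otimes U_{ij},\qquad\sigma=\sum_is_i\kb ii\otimes\frac Id,\qquad\Delta=\frac{s_0}{2md}\sum_{i\ne j}F_{ij},\qquad\rho=\sigma+\Delta .
\]
Then $\pm\Delta\le\sigma/2$, so $D(\rho\|\sigma)\le\log(3/2)<1$.

Let $\Psi=\cR\circ\cN$ and $\eta=\|\Psi(\rho)-\rho\|_1$. The channel $\Psi$ fixes $\sigma$ and has Kraus operators $K_a$ of rank at most $d/2$. Consider the seminorm
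\[
\partial(X)=\Big(\frac1d\sum_a\|[X,K_a]\|_2^2\Big)^{1/2},
\]
which satisfies $\partial(XY)\le\|X\|\partial(Y)+\partial(X)\|Y\|$. Each $d\times d$ block $K$ of a Kraus operator has $|\tr K|^2\le(d/2)\|K\|_2^2$. Since $\sum_a\|K_a\|_2^2=md$, inequality~\eqref{eq:expander} gives
\begin{align}\label{eq:gap}
\sum_i\partial(I\otimes U_i)^2\ge\gamma m/2 .
\end{align}

We now bound the same sum in terms of $\eta$. For $t\ge1$, the quadratic functional $2\re\tr\Delta X-\tr\sigma X^*X-t\tr\sigma XX^*$ is maximized at
\[
X_t=\frac{s_0}{2m}\sum_{i\ne j}\frac{F_{ij}}{s_j+ts_i},\qquad\|X_t\|=O(1).
\]
By the Kadison--Schwarz inequality and $\Psi(\sigma)=\sigma$, its value at $\Psi^*(X_t)$ is within $2\|X_t\|\eta$ of the maximum. Completing the square gives $\|(\Psi^*(X_t)-X_t)\sigma^{1/2}\|_2^2\lesssim\eta$. Using $\sigma\ge s_0I/d$, and $\Psi(\sigma)=\sigma$ once more,
\[
s_0\,\partial(X_t)^2\le\sum_a\|[X_t,K_a]\sigma^{1/2}\|_2^2=2\re\tr\sigma X_t^*\big(X_t-\Psi^*(X_t)\big)\lesssim\sqrt\eta .
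\]
For $t=1,\dots,m(m-1)$, the coefficients $1/(s_j+ts_i)$ form a rescaled Cauchy matrix. It is invertible and does not depend on $d$. Each $F_{ij}$ is thus a fixed linear combination of the $X_t$, and $\partial(F_{ij})\lesssim\eta^{1/4}$.

Each $\kb ij\otimes I$ is a product of at most two of the operators $F_{l,q+1}$ and $F_{q+1,l}$. Furthermore
\[
I\otimes U_i=\sum_j(\kb j0\otimes I)\,F_{0i}\,(\kb ij\otimes I).
\]
Hence $\partial(I\otimes U_i)\lesssim\eta^{1/4}$. By~\eqref{eq:gap}, $\eta$ is bounded below by a universal constant, and~\eqref{eq:recovery} finishes the proof.
\end{proof}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}
With the spectral decompositions used in~\eqref{eq:G},
\[
\frac{h_\lambda}\lambda=\sum_{i,j}|\langle u_i|v_j\rangle|^2H_\lambda(x_i,y_j),\qquad H_\lambda(x,y)=\frac{(1-\lambda)x+\lambda y-x^{1-\lambda}y^\lambda}\lambda=x\int_{y/x}^1(s^{\lambda-1}-1)\,ds .
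\]
The integral with $\lambda=0$ gives $D$ in the same way. Let $x,y>0$. Uniformly in $\lambda\in[0,1/2]$, the integral is of order $(1-y/x)^2$ if $1/4\le y/x\le4$, of order $y/x$ if $y/x>4$, and of order $\min\{1/\lambda,\log(x/y)\}$ if $y/x<1/4$. Hence
\[
H_\lambda(x,y)\asymp\frac{(x-y)^2}{x+y}\min\Big\{\frac1\lambda,\,1+\log_+\frac xy\Big\}\asymp\sum_{w\le1/\lambda}\frac{w\,(x-y)^2}{x+2^wy}.
\]
For the last step, split the sum at $w=1+2\log_+(x/y)/\log2$ and use $x+2^wy\ge x+y$ below this point and the exponential decay of the terms above it. This gives the upper bound on the sum. For the lower bound, keep only the largest scale $w\le1/\lambda$ with $2^w\le\max\{2,x/y\}$. Zero eigenvalues are covered by taking limits. Now sum over $i$ and $j$.\qed

\subsection{Proof of Lemma~\ref{lem:bounded}}
Let $X$ be a maximizer and $G=G_t$. Put $P=\{XX^*>64\}$ and $P'=\{X^*X>64\}$, so that $PX=XP'$. By~\eqref{eq:opt}, $t\tr\sigma P\le G/64$ and $\tr\rho P'\le G/64$.

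If $\tr\rho P\ge G/16$, then $\Phi_t(P)=\tr\rho P-(2+t)\tr\sigma P\ge G/64$. If $\tr\sigma P'\ge tG/16$, then $\Phi_t(-P'/t)\ge t^{-1}\tr\sigma P'-3\tr\rho P'\ge G/64$. In the remaining case, the Cauchy--Schwarz inequality gives
\[
|\tr\Delta PX|\le\sqrt{\tr\rho P\,\tr\rho X^*X}+\sqrt{\tr\sigma P'\,\tr\sigma XX^*}\le G/2 .
\]
The operator $X'=(I-P)X$ then satisfies $\re\tr\Delta X'\ge G/2$, as well as $X'^*X'\le X^*X$, $X'X'^*\le XX^*$ and $\|X'\|\le8$. Therefore $\Phi_t(X'/2)\ge G/4$.\qed

\end{document}
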